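\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,tikz}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem*}{Problem}

\newcommand{\Aa}{\mathcal{A}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Next}{\mathrm{X}}
\newcommand{\Event}{\mathrm{F}}
\newcommand{\Glob}{\mathrm{G}}
\newcommand{\PTIME}{\textnormal{\textsf{P}}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}
\newcommand{\PSPACE}{\textnormal{\textsf{PSPACE}}}
\newcommand{\LTL}{LTL$_f$}
\newcommand{\ore}{\mathrm{R}^{\ell<\ell}_{\mathrm{sets}}}
\newcommand{\orz}{\mathrm{R}^{\ell\le\ell}_{\mathrm{sets}}}
\newcommand{\orep}{\mathrm{R}^{\ell<\ell}_{\mathrm{paths}}}
\newcommand{\orzp}{\mathrm{R}^{\ell\le\ell}_{\mathrm{paths}}}
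\newcommand{\ordp}{\mathrm{R}^{\ell<f}_{\mathrm{paths}}}
\newcommand{\CS}[1]{\textsc{Constrained-$#1$-Sync}}
\newcommand{\FSO}{\textsc{Fragile-Side Orienting}}
\DeclareMathOperator{\first}{first}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\set}{set}
\DeclareMathOperator{\inc}{inc}

\title{Orienting a convex polygon with one fragile side\\ is \PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synchronization under traversal and \LTL{} constraints was introduced to model orienting parts without sensors, but its lower bounds were proved for arbitrary DFAs. We ask what happens for the DFA of an actual part: a convex polygon of uniform density pushed by a flat jaw. Without constraints, every $n$-gon can be oriented up to symmetry by $O(n)$ pushes. Suppose now that one side is fragile and must never rest against the jaw, and that the part starts on an unknown stable side other than this one. We prove that deciding whether the part can be oriented is \PSPACE-complete, and that shortest plans have length $2^{\Theta(n)}$ in the worst case. Both lower bounds persist if the angles between consecutive pushes are confined to any fixed open arc. We deduce that \LTL{} model checking on paths and on sets is \PSPACE-complete for fixed formulas on the DFAs of polygons. We also classify synchronization of these DFAs under the five traversal constraints of Ryzhikov and Wolf: three cases are in \PTIME{} and two are \PSPACE-complete.
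\end{abstract}

\section{Introduction}

A word synchronizes a deterministic finite automaton (DFA) if the state reached after reading it does not depend on the state where the reading began. A standard illustration is a feeder that receives parts in unknown orientations and, without looking at them, delivers them all in the same one \cite{Nat86}. The orientations are the states, and the mechanical actions are the letters.

\paragraph*{Orienting polygons.}
In a classical model of such a feeder, the part is a convex polygon lying on a table. A flat jaw pushes it, and the part turns until one of its sides is flush with the jaw. The jaw then withdraws and pushes from a new direction. The shape of the part thus determines a DFA, which we call its \emph{push automaton}.

These automata are very well behaved. Goldberg \cite{Gol93} showed that every polygon can be oriented up to symmetry and that a shortest plan can be found in polynomial time. Chen and Ierardi \cite{CI95} proved that $O(n)$ actions suffice for an $n$-gon. Shortest plans can still be found in polynomial time if the jaw is replaced by fences along a conveyor belt, which restricts the available angles \cite{BGOS98}.

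\paragraph*{Parts that need care.}
Wolf \cite{Wol20} observed that the intermediate orientations of a part may matter too: a box should not be turned over after its lid has opened. She formalized such requirements as constraints on the order in which states are visited. They were extended to formulas of linear temporal logic on finite traces (\LTL{}) by Bertrand, Francon and Markey \cite{BFM23} and by Ryzhikov and Wolf \cite{RW23}. Most of the resulting problems are \PSPACE-complete.

In those results the transition table may be chosen freely, so they leave open whether constrained orienting is hard for the parts that motivated it. This is the question we study. We concentrate on a very simple constraint: one side of the part is \emph{fragile}, and the jaw must never come to rest against it.

There are reasons to expect this problem to be easy. All letters of a push automaton are rotations followed by one and the same rounding map. Every rotation is available at every moment, so each state leads to each other state in a single step. In particular, there is no sink that could punish a wrong move, and no finite control that could dictate the order of the letters.

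\paragraph*{Related work.}
Push automata are \emph{oriented}: their letters preserve a cyclic order of the states. Eppstein \cite{Epp90} showed that, when the order is given, synchronizability of a subset of states of an oriented DFA is decidable in polynomial time, with witnesses of quadratic length. The closest lower bounds that we know of are due to Ryzhikov and Shemyakov \cite{RS18}. For partial DFAs preserving a linear order, they proved that careful synchronization is \NP-hard over four letters, and that it can require exponentially long words over a growing alphabet. Their letters are designed independently of each other and are not required to come from a shape. A different geometric family of automata, describing particles under uniform external control, is studied in \cite{FFK26}.

We use several familiar ideas. Encoding a Turing machine by facts and operators follows Bylander's proof for propositional planning \cite{Byl94}. Doors that are opened and closed from a distance are a standard source of \PSPACE-hardness, see for example \cite{Vig14}. Positions with distinct differences are the usual Sidon set device, and the last phase of our plans runs the automaton of \v{C}ern\'y \cite{Cer64}. Creating equilibria of a homogeneous body by small changes of its shape is also a known technique, see \cite{VD06}.

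\paragraph*{Existing results and our contributions.}
For arbitrary DFAs, \LTL{} model checking on paths and on sets is \PSPACE-complete for some fixed formulas, with or without the requirement to synchronize \cite{BFM23,RW23}. The known complexity of the five traversal constraints is listed in Table~\ref{tab:results}. Ryzhikov and Wolf note that their \PSPACE{} lower bounds do not cover strongly connected DFAs. Hence they do not cover any push automaton.

In Section~\ref{sec:upper}, we transfer the polynomial space upper bounds to polygons, and show that three of the traversal constraints reduce to an acyclicity test.

In Section~\ref{sec:fragile}, we prove our main result (Theorem~\ref{thm:main}). Orienting a convex polygon of uniform density with one fragile side is \PSPACE-complete, and the worst-case length of a shortest plan is $2^{\Theta(n)}$. The polygons have integer coordinates of polynomial magnitude, and the lower bounds survive restricting the angles to any fixed open arc.

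In Section~\ref{sec:hard}, we derive \PSPACE-completeness on push automata for all four model checking problems, with fixed formulas, and for the two remaining traversal constraints. For $\orz$, three pairs in the constraint relation suffice. It was suggested in \cite{RW23} that strong connectivity together with a constraint relation of constant size might give tractability. For $\orz$ this fails even on polygons, unless $\PTIME=\PSPACE$.

\begin{table}[ht]\centering
\begin{tabular}{lll}
\toprule
Constraint & Arbitrary DFAs \cite{Wol20,BFM23,RW23} & Push automata\\
\midrule
$\orep$ & \NP-complete & in \PTIME\\[2pt]
$\ore$, $\orzp$ & \PSPACE-complete & in \PTIME\\[2pt]
$\orz$, $\ordp$ & \PSPACE-complete & \PSPACE-complete\\
\bottomrule
\end{tabular}
\caption{Synchronization under traversal constraints. The last column is proved in this paper.}\label{tab:results}
\end{table}

\section{Main definitions}\label{sec:defs}

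A DFA $\Aa=(Q,\Sigma,\delta)$ is complete and has no initial or final states. We write $S.w$ for the image of $S\subseteq Q$ under a word $w$, and call its elements \emph{active}. The word $w$ \emph{synchronizes} $S$ if $|S.w|=1$. It is \emph{synchronizing} if it synchronizes $Q$, and a DFA with such a word is also called synchronizing.

\subsection{Constraints}

We follow \cite{RW23}. Formulas of \LTL{} have the usual semantics \cite{DV13}, and their atomic propositions are the states. A word $w$ satisfies $\phi$ \emph{on paths} if, for every $q\in Q$, the path from $q$ labeled by $w$ satisfies $\phi$. It satisfies $\phi$ \emph{on sets} if the sequence of the sets $Q.w'$, over all prefixes $w'$ of $w$, satisfies $\phi$. \emph{Model checking on paths} (or \emph{on sets}) asks whether such a word exists. In the \emph{synchronized} versions, the word must also be synchronizing.

For a sequence of states or of sets of states, indexed from $0$, let $\first(q)$ and $\last(q)$ be the first and last positions where $q$ occurs. If there is none, they are $+\infty$ and $-\infty$, respectively. A word $w$ defines five \emph{traversal relations}, each consisting of pairs $(q,q')$ of distinct states:
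\begin{itemize}
\item $\ore(w)$ and $\orz(w)$ contain the pairs with $\last(q)<\last(q')$, respectively $\last(q)\le\last(q')$, in the sequence of the sets $Q.w'$;
\item $\orep(w)$, $\orzp(w)$ and $\ordp(w)$ contain the pairs with $\last(q)<\last(q')$, $\last(q)\le\last(q')$ and $\last(q)<\first(q')$, respectively, on every path labeled by $w$.
\end{itemize}
Each traversal relation $\mathrm{R}$ gives a decision problem.

\begin{problem*}
\CS{\mathrm{R}}\\
\textbf{Input:} A DFA with state set $Q$, and a relation $R\subseteq Q^2$.\\
\textbf{Output:} Yes, if and only if some synchronizing word $w$ has $R\subseteq\mathrm{R}(w)$.
\end{problem*}

\subsection{The push automaton of a part}

We use the standard model of pushing, see \cite{Gol93,BGOS98}. A \emph{part} is a convex polygon $P$ with rational vertices. Its center of mass $\mathbf c$ is the centroid of its area. Its \emph{radius function} is
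\[
h(\theta)=\max_{\mathbf x\in P}\ \langle \mathbf x-\mathbf c,(\cos\theta,\sin\theta)\rangle .
\]
This function consists of finitely many arcs of sinusoids, and its local minima and maxima alternate around the circle. The local minima are the \emph{stable orientations}. Each is the outer normal of a side, which is called a stable side. The local maxima are the \emph{unstable orientations}. Each is the direction from $\mathbf c$ to a vertex. The \emph{basin} of a stable orientation is the open arc between the two unstable orientations next to it.

The states of the \emph{push automaton} $\Aa_P$ are the stable orientations. The push with angle $\theta$ maps a state $q$ to the state whose basin contains $q+\theta$. We exclude the at most $|Q|^2$ angles for which some $q+\theta$ is unstable. The other angles form at most $|Q|^2$ open arcs, and angles in the same arc act in the same way. These arcs are the letters of $\Aa_P$, and we denote a letter by any of its angles.

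Stable and unstable orientations, and their sums and differences, are arguments of complex numbers with rational coordinates. They can be compared exactly, so $\Aa_P$ is computable from $P$ in polynomial time. For all states $q,q'$, an angle close to $q'-q$ maps $q$ to $q'$.

Fix a state $p$, the normal of the fragile side. A word $w$ is \emph{safe} for $S\subseteq Q$ if $p\notin S.w'$ for every non-empty prefix $w'$ of $w$.

\begin{problem*}
\FSO\\
\textbf{Input:} A part $P$ and a state $p$ of $\Aa_P$.\\
\textbf{Output:} Yes, if and only if some word is safe for $Q\setminus\{p\}$ and synchronizes this set.
\end{problem*}

We call such a word a \emph{plan}.

\section{Upper bounds}\label{sec:upper}

From now on, a push automaton in the input is given by its part.

\begin{proposition}\label{prop:upper}
For push automata, all problems of Section~\ref{sec:defs} are in \PSPACE. If a part with $n$ vertices has a plan, then it has one of length less than $2^n$.
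\end{proposition}
\begin{proof}
Compute $\Aa_P$. The four model checking problems and the five problems \CS{\mathrm{R}} are in \PSPACE{} for arbitrary DFAs \cite[Section~3]{RW23}. A plan can be guessed one letter at a time while storing only the active set, and Savitch's theorem removes the nondeterminism. Finally, $|Q|\le n$, and a shortest plan does not repeat an active set.
\end{proof}

Once a part is oriented, it can be led through its states in any order. This makes three of the constraints easy. Below, a pair $(q,q)\in R$ counts as a cycle.

\begin{proposition}\label{prop:easy}
Let $\mathrm{R}\in\{\ore,\orep,\orzp\}$. Then $(\Aa_P,R)$ is a positive instance of \CS{\mathrm{R}} if and only if $\Aa_P$ is synchronizing and $R$ is acyclic. Hence these three problems are in \PTIME{} for push automata.
\end{proposition}
\begin{proof}
The relations $\ore(w)$ and $\orep(w)$ are defined by strict inequalities and are therefore acyclic. Suppose that $\orzp(w)$ has a cycle through $q$. On the path starting at $q$, all states of the cycle then have the same finite value of $\last$. This is impossible, since the cycle has at least two states.

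Conversely, take a synchronizing word and append $|Q|$ letters that lead the single active state through $Q$ in a topological order of $R$. The last visits occur in this order, both on sets and on every path. Synchronizability is decidable in polynomial time \cite{Epp90}, and so is acyclicity.
\end{proof}

\section{One fragile side}\label{sec:fragile}

We first describe the intuition. Picture the active states as points on a circle. A push is safe exactly when it places a gap between two neighboring points over the basin of $p$. A gap is thus a door, which is open if it is wider than this basin. Pushing rounds all active points to stable orientations, and so using one door changes the widths of the others. The effect on another door can depend only on its position relative to the door being used.

We show that this suffices to simulate a Turing machine. Acceptance makes one door wider than any door was before. The extra room permits a new rotation, after which the active states can be merged. We treat the doors first, then the geometry, and then combine the two.

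\subsection{Rings of doors}

Let $\Lambda=\{0,1,2,3,4\}$ be the set of \emph{levels}. A \emph{ring} of size $N\ge3$ is a family $(f_k)_{k\in\Z_N}$ of non-decreasing idempotent maps $\Lambda\to\Lambda$ such that $f_0\equiv3$, $f_1\equiv0$, and $f_k(0)\ne4$ for all $k$.

A \emph{configuration} is a map $x\colon\Z_N\to\Lambda$. It is \emph{winning} if it takes the value $4$. The initial configuration is $x_0(k)=f_k(0)$. If $x$ is not winning and $x(d)=3$, then the \emph{move} $d$ is allowed, and leads to the configuration
\[
(x\cdot d)(k)=f_k\bigl(x(k+d)\bigr).
\]
By idempotence, the move $0$ does not change $x_0$.

By a \emph{machine} we mean a deterministic one-tape Turing machine that starts on the first cell of its input, in a non-accepting state, and never leaves the input. End markers count as a part of the input. The machine stops when it enters an accepting state. We assume that every instruction changes the state, which can be arranged by storing the parity of the time. By padding, there is a fixed machine whose language is \PSPACE-complete.

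\begin{lemma}\label{lem:ring}
Fix a machine $\MM$. From an input of length $m$, one can compute in polynomial time a ring of size $N=O(m)$ and a set $D\subseteq\Z_N$ of size $O(1)$ with the following properties.
\begin{enumerate}
\item If $\MM$ accepts, then some sequence of moves from $D$ leads from $x_0$ to a configuration $x$ with $x(e)=4$ for some $e\in D$.
\item If a winning configuration is reachable from $x_0$ in $j$ moves, then $\MM$ accepts within $j$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Doors.} A \emph{type} is a state, a tape symbol or an instruction of $\MM$, or the special type $\mathrm{start}$. The \emph{doors} are $o=(\mathrm{start},1)$ and the pairs $(\tau,i)$ with a type $\tau\neq\mathrm{start}$ and a position $1\le i\le m$. State doors and symbol doors are called \emph{data doors}. A configuration of $\MM$ is described by $m$ symbol doors and by one state door at the position of the head.

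Let $\set_v\colon\Lambda\to\Lambda$ fix $0$ and map all other levels to $v$. Let $\inc_v$ map $v$ to $v+1$ and fix all other levels. These maps are non-decreasing and idempotent. For distinct doors $u,u'$, we define the \emph{action} $F_{u,u'}$ of $u$ on $u'$.
\begin{itemize}
\item The door $o$ acts as $\set_3$ on the doors describing the initial configuration of $\MM$, and as $\set_1$ on all other doors.
\item Let $\iota$ be the instruction that reads $\gamma$ in state $s$, writes $\gamma'$, enters $s'$ and moves the head by $\Delta=\pm1$. On the door $(\iota,i)$, the door $(s,i)$ acts as $\inc_1$ and the door $(\gamma,i)$ acts as $\inc_2$.
\item For the same $\iota$, the door $(\iota,i)$ acts as $\set_1$ on $(s,i)$, on $(\gamma,i)$ if $\gamma\ne\gamma'$, and on all instruction doors whose type is not $\iota$. It acts as $\set_3$ on $(\gamma',i)$. On $(s',i+\Delta)$, if this door exists, it acts as $\set_4$ when $s'$ is accepting and as $\set_3$ otherwise.
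\end{itemize}
All remaining actions are the identity. Every action fixes $0$ and maps positive levels to positive levels.

\emph{The ring.} Number the types $1,\dots,\kappa$, and put $g(\tau,i)=2^{\kappa+1}i+2^\tau$. The numbers $2^{\tau'}-2^{\tau}$ with $\tau\ne\tau'$ are pairwise distinct, non-zero, and smaller than $2^\kappa$ in absolute value. Hence $g(u')-g(u)$ determines whether $u$ and $u'$ have the same type. If they do, $F_{u,u'}$ is the identity. If they do not, this number determines both types and the difference of the positions, and it determines both doors when one of them is $o$. In every case, $F_{u,u'}$ depends only on $g(u')-g(u)$.

Let $L=2^{\kappa+1}m$, so that all these differences lie in $(-L,L)$. Put $N=6L$ and $r=3L$, and define
\[
f_0=f_r\equiv3,\qquad f_{g(u')-g(u)}=F_{u,u'}\quad(u\ne u'),\qquad f_{r+g(u)-g(o)}\equiv1\quad(u\ne o).
\]
All other maps $f_k$ are constantly $0$. This includes $f_1$, as the listed indices are even. Outside $(-L,L)$ all maps are constant, so all reachable configurations agree there. These fixed values are non-zero only in $(2L,4L)$, and exceed $1$ only at $r$.

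Let $u$ be a door, and let $y$ assign a positive level to every door, with $y(u)=3$. Denote by $\langle u,y\rangle$ the configuration that has the value $y(u')$ at $g(u')-g(u)$ for every door $u'$, the value $0$ elsewhere in $(-L,L)$, and the fixed values outside. If it is not winning, it allows exactly the following moves.
\begin{itemize}
\item The move $r$. It brings the fixed values from $(2L,4L)$ to $(-L,L)$. The result is $\langle o,y_0\rangle$, where $y_0(o)=3$ and $y_0(u')=F_{o,u'}(1)$ for $u'\ne o$.
\item The move $d=g(u')-g(u)$ for a door $u'$ with $y(u')=3$, which we call \emph{entering} $u'$. For $k\in(-L,L)$ we have $k+d\in(-2L,2L)$. So the old value at $k+d$ is $y(u'')$ if $k=g(u'')-g(u')$ for a door $u''$, and is $0$ otherwise. The result is therefore $\langle u',y'\rangle$, where $y'(u')=3$ and $y'(u'')=F_{u',u''}(y(u''))$ for $u''\neq u'$.
\end{itemize}
The configuration $x_0$ allows only the move $0$, which does nothing, and the move $r$, which gives $\langle o,y_0\rangle$.

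\emph{Correctness.} Let $C_0,C_1,\dots$ be the run of $\MM$. For $j\ge1$, let $u_j$ be the instruction door of the step from $C_{j-1}$ to $C_j$. We say that $y$ is \emph{at time} $j$ if $C_j$ exists and is not accepting, and:
\begin{itemize}
\item the data doors describing $C_j$ have level $3$, and the other data doors have level $1$;
\item every instruction door of level at least $2$, except possibly $u_j$, is at the head position of $C_j$ and has an instruction starting in the state of $C_j$; moreover, if such a door has level $3$, it is $u_{j+1}$.
\end{itemize}
For $j=0$ there is no exceptional door. The assignment $y_0$ is at time $0$, and both the move $r$ and entering $o$ produce $y_0$. Consider the other moves at time $j$.

Entering a data door preserves both conditions. Indeed, only the current state door can raise an instruction door to level $2$, and only the current symbol at its position can raise it further. Entering $u_j$ again changes no data door and raises no instruction door. The only move left is entering $u_{j+1}$. It wins if $C_{j+1}$ is accepting. Otherwise it makes the data doors describe $C_{j+1}$ and sets all instruction doors of other types to level $1$. These include $u_j$, because consecutive instructions start in different states. The other doors of the same type as $u_{j+1}$ are not at the head position of $C_j$, so they already have level $1$. The result is thus at time $j+1$. A move advances the time by at most one, and the second property follows.

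For the first property, begin with the move $r$. At time $j$, enter the current state door, then the symbol door under the head, and then $u_{j+1}$, which now has level $3$. Let $D$ consist of $r$ and of all numbers $g(u')-g(u)$ for doors whose positions differ by at most one. This set has constant size. It contains all the moves used, and also the index where level $4$ appears.
\end{proof}

\subsection{Parts with prescribed basins}

The next lemma allows us to choose the stable and unstable orientations almost freely. The part will be so close to a disk that the displacement of its centroid has a negligible effect. Given an integer $M$, we measure angles in units of $2\pi/M$, so the circle of directions is $\mathbb{R}/M\Z$.

\begin{lemma}\label{lem:polygon}
There is a constant $M_0$ such that the following holds for all integers $M\ge M_0$. Let some multiples of $1/2$ in $\mathbb{R}/M\Z$ be marked alternately as stable and unstable, with consecutive marks at most $100$ apart. One can compute, in time polynomial in $M$, a part whose stable and unstable orientations correspond bijectively to the marks of the same kind, each lying at distance less than $0.1$ from its mark. The part has $\Theta(M)$ vertices, with integer coordinates of absolute value $O(M^3)$.
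\end{lemma}
\begin{proof}
Put $\alpha=2\pi/M$ and $\varepsilon=10^{-4}$. All implied constants are absolute. Let $\psi$ be the function that is $0$ at stable marks, is $0.01$ at unstable marks, and is linear between consecutive marks. The absolute values of its slopes lie in $[\varepsilon,0.02]$.

A \emph{sample} is a multiple of $\varepsilon$ at distance at least $0.1$ from every stable mark. For each sample $t$, compute a point of the grid $M^{-3}(\Z+i\Z)$ of the form
\[
V(t)=\bigl(1+\alpha^2\psi(t)\bigr)e^{i\alpha t}+O(\alpha^3).
\]
Join these points in cyclic order. Consecutive samples $t<t'$ give either a \emph{short} side, with $t'-t=\varepsilon$, or a \emph{long} side, with $t'-t=0.2$ and a stable mark in the middle. Put $\mu=(t+t')/2$ and $\sigma=(\psi(t')-\psi(t))/(t'-t)$. Expanding the exponentials gives
\[
V(t')-V(t)=i\alpha(t'-t)\,e^{i\alpha\mu}\bigl(1-i\alpha\sigma+O(\alpha^2)\bigr).
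\]
In our units, the outer normal of this side is therefore
\begin{equation}\label{eq:normal}
\mu-\sigma+O(\alpha).
\end{equation}

The function $\psi$ is concave between consecutive stable marks. Hence $\mu-\sigma$ increases by at least $\varepsilon$ from a short side to an adjacent short side. If one of two adjacent sides is long, it increases by at least $0.1-0.04$. For large $M$, the normals thus increase strictly and make one full turn. So the points $V(t)$ are the vertices of a convex polygon.

Its boundary lies between two circles of radii $1\pm O(\alpha^2)$ around the origin. Its centroid is therefore at distance $O(\alpha^2)$ from the origin, and the direction from the centroid to $V(t)$ is $\hat t=t+O(\alpha)$ in our units. On the arc $I_t$ between the normals of the two sides at $V(t)$, the radius function is a positive multiple of $\cos(\alpha(\theta-\hat t\,))$. For large $M$, there are three cases.
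\begin{itemize}
\item If $\psi$ increases near $t$, the side after $V(t)$ is short and has $\sigma\ge\varepsilon$. By \eqref{eq:normal}, its normal is at most $t-\varepsilon/2+O(\alpha)<\hat t$. Hence $h$ increases on $I_t$.
\item If $\psi$ decreases near $t$, then $h$ decreases on $I_t$ by the symmetric argument.
\item If $t$ is an unstable mark, \eqref{eq:normal} puts $\hat t$ in the interior of $I_t$. Hence $h$ increases up to $\hat t$ and then decreases.
\end{itemize}
The local maxima of $h$ are thus exactly the points $\hat t$ for the unstable marks $t$. The local minima are exactly the normals of the long sides, which lie within $0.02+O(\alpha)$ of the stable marks. It remains to scale the polygon by $M^3$.
\end{proof}

\subsection{From rings to parts}

The following proposition is the source of all our lower bounds. The states $z_1,z_2$ are needed only in Section~\ref{sec:hard}.

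\begin{proposition}\label{prop:construction}
Fix a machine $\MM$ and a non-empty open arc $J$ of angles. From an input of length $m$, one can compute in polynomial time a part with $\Theta(m)$ vertices and integer coordinates of absolute value $O(m^3)$, together with distinct states $p,z_1,z_2,a_0,a_1$ of its push automaton, such that the following hold.
\begin{enumerate}
\item[(a)] If $\MM$ accepts, there is a word $w$ with $Q.w=\{a_1\}$ such that $p,z_1,z_2\notin Q.w'$ for all its non-empty prefixes $w'$. It uses $O(1)$ distinct angles, all from $J$.
\item[(b)] If a word $w$ is safe for $Q\setminus\{p\}$ and $\{a_0,a_1\}\not\subseteq(Q\setminus\{p\}).w$, then $\MM$ accepts within $|w|$ steps.
\item[(c)] Every letter $\theta$ with $z_1,z_2\in Q.\theta$ acts as the identity.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The part.} Take the ring of size $N$ and the set $D$ from Lemma~\ref{lem:ring}. We lay a constant number $\nu$ of copies of the ring around the circle. Put $K=\nu N$ and $M=100K$, and measure angles in units of $2\pi/M$. We choose $\nu$, depending only on $J$, so that $M\ge M_0$ and $J$ is longer than $100N$ units. For $k\in\Z_K$, we read $f_k$, $x(k)$ and $x\cdot k$ modulo $N$.

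For $0\le t<100$, we say that the point $100k+t$ has \emph{offset} $t$ in \emph{cell} $k$. The levels are assigned the offsets
\[
\lambda(0)=60,\quad\lambda(1)=64,\quad\lambda(2)=68,\quad\lambda(3)=72,\quad\lambda(4)=80.
\]
The stable marks are the following, see Figure~\ref{fig:cells}:
\begin{itemize}
\item in every cell $k$, a mark $a_k$ at offset $0$, and a mark $b_{k,v}$ at offset $\lambda(v)$ for each $v$ in the image of $f_k$;
\item a mark $p$ at offset $10$ in cell $0$;
\item marks $z_1,z_2$ at offsets $28.5$ and $29.5$ in cell $1$.
\end{itemize}
The unstable marks in cell $k$ have the following offsets:
\begin{itemize}
\item $30$ if $k\ne0$, and both $1$ and $71$ if $k=0$;
\item $98$ if $k\ne-1$, and $94$ if $k=-1$;
\item $\lambda(v)+2$ for each $v\le3$ with $f_k(v)<f_k(v+1)$;
\item additionally, $28$ and $29$ if $k=1$.
\end{itemize}
The non-empty fibers of a non-decreasing idempotent map are intervals, and each contains exactly one point of the image, namely its own value. Consequently the marks alternate. Moreover, if $k\ne0$ or $v\ge3$, no unstable mark separates offset $\lambda(v)$ in cell $k$ from $b_{k,f_k(v)}$.

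Apply Lemma~\ref{lem:polygon}, and name the states after their marks. Let $A$ be the set of all $a_k$, let $B_k$ be the set of all $b_{k,v}$ in cell $k$, and let $B=\bigcup_kB_k$. A set $S$ \emph{represents} a configuration $x$ if $A\subseteq S\subseteq A\cup B$ and, for each $k\in\Z_K$, the least $v$ with $b_{k,v}\in S$ exists and equals $x(k)$. In particular, $A\cup B$ represents $x_0$.

\begin{figure}[ht]\centering
\begin{tikzpicture}[x=0.125cm,y=1cm,font=\scriptsize]
\draw (-2,0)--(102,0);
\node[left] at (-3,0) {cell $k$};
\foreach \x/\n in {0/{a_k},60/{b_{k,0}},72/{b_{k,3}},80/{b_{k,4}},100/{a_{k+1}}}
 {\fill (\x,0) circle (1.5pt); \node[above=4pt] at (\x,0) {$\n$};}
\fill (64,0) circle (1.5pt); \node[below=4pt] at (64,0) {$b_{k,1}$};
\foreach \x in {30,62,66,74,98} \draw (\x,-0.13)--(\x,0.13);
\fill[black!20] (1,-1.4) rectangle (71,-1.2);
\draw (-2,-1.3)--(102,-1.3);
\node[left] at (-3,-1.3) {cell $0$};
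\foreach \x/\n in {0/{a_0},10/{p},72/{b_{0,3}},100/{a_1}}
 {\fill (\x,-1.3) circle (1.5pt); \node[below=4pt] at (\x,-1.3) {$\n$};}
\foreach \x in {1,71,98} \draw (\x,-1.43)--(\x,-1.17);
\end{tikzpicture}
\caption{A cell with $f_k=\inc_2$, and cell $0$. Dots are stable marks and ticks are unstable marks. The shaded basin of $p$ fits between $a_k$ and $b_{k,v}$ exactly when $v\ge3$.}\label{fig:cells}
\end{figure}

\emph{Proof of (b).} Let $S$ represent a non-winning configuration $x$, and let the letter $\theta$ be safe for $S$. We claim that $S.\theta$ represents $x\cdot d$ for an allowed move $d$.

The basin of $p$ contains the arc $(1.1,70.9)$ of length $69.8$. This arc, shifted by $-\theta$, must lie in a gap between neighboring elements of $S$. The gap starting at $a_k$ is shorter than $\lambda(x(k))+0.2$, and every other gap is shorter than $40.2$. So the gap used runs from $a_d$ to $b_{d,3}$ for some $d$ with $x(d)=3$. Comparing endpoints gives $\theta=-100d+t$ with $|t|\le1.2$.

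A state of $S$ whose mark is in cell $k$ is therefore rotated to within $1.3$ of the point with the same offset in cell $k-d$. This point is at distance at least $1.9$ from all unstable orientations, with two exceptions. Namely, $a_d$ arrives near the left end of the basin of $p$, and $b_{d,3}$ near its right end. By safety, neither enters this basin. In all cases, $\theta$ acts on $S$ by
\begin{equation}\label{eq:move}
a_k\mapsto a_{k-d},\qquad b_{k,v}\mapsto b_{k-d,\,f_{k-d}(v)}.
\end{equation}
Non-decreasing maps preserve minima, so $S.\theta$ represents $x\cdot d$, as claimed.

Now let $w$ be safe for $Q\setminus\{p\}$, and hence for $A\cup B$. If $\MM$ does not accept within $|w|$ steps, no winning configuration is reachable within $|w|$ moves. By induction, $(A\cup B).w$ then represents a configuration, so it contains $a_0$ and $a_1$.

\emph{Proof of (a).} We use only the angles
\[
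\theta(d,t)=-100d-t,\qquad d\in\Z_K,\quad t\in\{0,4,8,60\}.
\]
They rotate the marks of $A\cup B$ to offsets that are multiples of $4$ other than $28$, the mark $p$ to one of the offsets $2,6,10,50$, and the marks $z_1,z_2$ to non-integer offsets. All these points are at distance at least $1/2$ from the unstable marks. Hence the action of these angles can be read off from the marks. For each $t$, the arc $J$ contains $\theta(d,t)$ for at least $N\ge3$ consecutive values of $d$. This allows all choices below to be made within $J$.

First we simulate the machine. Take a winning sequence of moves from $D$, and delete any moves $0$ at its beginning. For each move, apply $\theta(d,0)$ with a fixed representative $d\in\Z_K$ of that move. If $S$ represents $x$ and $x(d)=3$, this letter acts on $S$ by \eqref{eq:move}. The first move is neither $0$ nor $1$ modulo $N$, since $x_0(1)=0$. It thus rotates $p$ to offset $10$ outside cell $0$, and $z_1,z_2$ to offsets below $30$ outside cells $0$ and $1$. All three are mapped into $A$. From the first letter on, $Q$ therefore has the same image as $A\cup B$. At the end, the active set represents a configuration $x$ with $x(e)=4$ for some $e$.

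Next we use the wide door, and apply $\theta(e,8)$. The states of $A$ arrive at offset $92$ and are mapped into $B$. For $k\ne e$, the set $B_k$ is mapped into $B_{k-e}$. The only active state of $B_e$ is $b_{e,4}$, which arrives at offset $72$ in cell $0$. All active states are now in $B$.

Choose $c\equiv1\pmod N$, so that $B_c=\{b_{c,0}\}$ and $c+1\ne0$. The letter $\theta(c,60)$ rotates $B_c$ to offset $0$ in cell $0$, and every other $B_k$ to offsets at most $20$ in cell $k-c$. It rotates $a_0$ to offset $40$ in cell $-c-1$. Writing $\to$ for ``is mapped into'', we get
\[
B_k\to a_{k-c}\quad\text{for all }k,\qquad a_0\to B_{-c-1}.
\]
We apply this letter, after which all active states are in $A$.

It remains to synchronize $A$ without leaving $A\cup B$. The letter $\theta(d,0)$ maps each $a_k$ to $a_{k-d}$, and two consecutive values of $d$ generate all rotations of $A$. Now take any $d$ and any $d'\ne-c-1$, put $E=d+d'+2c+2$, and consider the word
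\[
\theta(d,4)\ \theta(c,60)\ \theta(d',8)\ \theta(c,60).
\]
Its first letter rotates $a_k$ to offset $96$ in cell $k-d-1$. In cell $-1$ this offset belongs to the basin of $a_0$. In any other cell it belongs to the basin of a state of $B$ in that cell. Letter by letter, the word therefore acts as follows:
\begin{align*}
a_k&\to B_{k-d-1}\to a_{k-d-c-1}\to B_{k-d-d'-c-2}\to a_{k-E}\qquad(k\ne d),\\
a_d&\to a_0\to B_{-c-1}\to B_{-d'-c-1}\to a_{d+1-E}.
\end{align*}
The third step in the second line uses $d'\ne-c-1$. Followed by a rotation, this word maps $a_d$ to $a_{d+1}$ and fixes the rest of $A$, as in the \v{C}ern\'y automaton. Conjugating by rotations gives such a word for every index in place of $d$. Applying these words for the indices $2,3,\dots,K$ maps $A$ to $\{a_1\}$. Altogether we have used $|D|+O(1)$ distinct angles, and after the first letter all active states stay in $A\cup B$.

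\emph{Proof of (c).} The basins of $z_1$ and $z_2$ lie in an arc of length less than $2.2$, and $z_1,z_2$ are the only two states that are so close to each other. A rotation preserves their order. So if $z_1,z_2\in Q.\theta$, then $\theta$ fixes both of them, and hence $|\theta|<0.7$. Every other state is at distance more than $0.8$ from the ends of its basin, and is fixed as well.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
\FSO{} is \PSPACE-complete. The maximum length of a shortest plan, over all positive instances with at most $n$ vertices, is $2^{\Theta(n)}$. Both lower bounds hold for parts with integer coordinates of polynomial magnitude. They remain true if all angles must belong to a fixed non-empty open arc, and also if the word must be safe for all of $Q$ and synchronize $Q$.
\end{theorem}
\begin{proof}
The upper bounds are in Proposition~\ref{prop:upper}. For the lower bounds, use Proposition~\ref{prop:construction}. If $\MM$ accepts, (a) gives a plan that meets all the additional requirements. If there is any plan $w$, then $\MM$ accepts within $|w|$ steps by (b). A machine with a \PSPACE-complete language gives \PSPACE-hardness. A machine that runs a binary counter on its tape and then accepts gives parts with $O(m)$ vertices whose shortest plans have length $2^{\Omega(m)}$.
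\end{proof}

\paragraph*{Other feeders.}
In the fence model of \cite{BGOS98}, every design is a sequence of pushes, and fences on one side of the belt realize any sequence of angles from a fixed open quarter of the circle. Taking this quarter as $J$, we obtain both lower bounds for fence designs, for parts that start on a non-fragile stable side.

For the parallel-jaw gripper of \cite{Gol93}, the radius function is replaced by the width function, and orientations are taken modulo a half-turn. Apply Lemma~\ref{lem:polygon} to two copies of our marks on a circle of length $2M$, rounding so that $V(t+M)=-V(t)$. The part is then centrally symmetric, so its width is twice its radius function. Modulo a half-turn it has the basins used above, and both lower bounds follow for this model too.

\section{\PSPACE-complete constraints on polygons}\label{sec:hard}

The same parts settle the remaining problems of Section~\ref{sec:defs}. In this section, we apply Proposition~\ref{prop:construction} to a machine $\MM$ with a \PSPACE-complete language. Membership in \PSPACE{} always comes from Proposition~\ref{prop:upper}.

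\begin{theorem}\label{thm:ltl}
For push automata, each of the following problems is \PSPACE-complete for the indicated fixed formula:
\begin{center}\upshape
\begin{tabular}{ll}
synchronized model checking on paths & $\neg p\to\Glob\neg p$,\\
synchronized model checking on sets & $\Next\Glob\neg p$,\\
model checking on paths & $\Next\Glob\neg p\wedge\Event\Glob a_1$,\\
model checking on sets & $\Next\Glob\neg p\wedge\Event\neg a_0$.
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
If $\MM$ accepts, the word from (a) is a solution in all four cases. Conversely, in each case a solution is safe for $Q\setminus\{p\}$, and it has a prefix after which $a_0$ and $a_1$ are not both active. Applying (b) to this prefix shows that $\MM$ accepts.
\end{proof}

For $\orz$ there is an additional difficulty. This relation compares only last visits, so a word might first orient the part by unsafe pushes and attend to the constraints afterwards. The states $z_1,z_2$ prevent this, since they cannot be active together once anything has happened.

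\begin{theorem}\label{thm:traversal}
For push automata, \CS{\ordp} is \PSPACE-complete, and \CS{\orz} is \PSPACE-complete even for $|R|=3$.
\end{theorem}
\begin{proof}
For $\ordp$, take $R=\{(p,q)\mid q\ne p\}$. Under the word from (a), a path can visit $p$ only at position $0$, so the constraints hold. Conversely, on the path starting at $q\neq p$ we have $\first(q)=0$, so the pair $(p,q)$ forbids this path to visit $p$. Every solution is thus a plan, and (b) applies.

For $\orz$, take $R=\{(z_1,z_2),(z_2,z_1),(p,z_1)\}$. Under the word from (a), all three states are active for the last time at position $0$. Conversely, a solution $w$ has $\last(p)\le\last(z_1)=\last(z_2)$. Call this common value $j$. If $j\ge1$, the $j$th letter acts as the identity by (c), so $z_1$ and $z_2$ are also active at position $j-1$. By induction, the first $j$ letters all act as the identity. The rest of $w$ therefore synchronizes $Q$, and it is safe for $Q$ because $\last(p)\le j$. Again (b) shows that $\MM$ accepts.
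\end{proof}

Together with Proposition~\ref{prop:easy}, this completes Table~\ref{tab:results}.

\section{Conclusions and open problems}

We have shown that the hardness of constrained orienting is already present in the mechanics of a convex polygon. A single fragile side makes the problem \PSPACE-complete and raises the worst-case number of pushes from linear to exponential. In contrast, the three traversal constraints that can be met after the part has been oriented become easy.

Our parts are almost round, and the basin of the fragile side has angular width $\Theta(1/n)$. Is \FSO{} solvable in polynomial time when this width is bounded below by a positive constant? Only a bounded number of doors can then be open at once, but it is not clear whether a bounded number of active states determines which doors can be opened later.

Our reduction for $\ordp$ uses a constraint relation of linear size, and we do not know the complexity of this problem on push automata for relations of constant size. For $\orz$, one pair of distinct states is easy by the argument of Proposition~\ref{prop:easy}, and three pairs are hard. The case of two pairs forming a cycle remains open.

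\begin{thebibliography}{BGOS98}

\bibitem[BFM23]{BFM23} N.~Bertrand, H.~Francon, and N.~Markey. Synchronizing words under LTL constraints. \emph{Information Processing Letters}, 182:106392, 2023.

\bibitem[BGOS98]{BGOS98} R.-P. Berretty, K.~Goldberg, M.~H. Overmars, and A.~F. van der Stappen. Computing fence designs for orienting parts. \emph{Computational Geometry}, 10(4):249--262, 1998.

\bibitem[Byl94]{Byl94} T.~Bylander. The computational complexity of propositional STRIPS planning. \emph{Artificial Intelligence}, 69:165--204, 1994.

\bibitem[\v{C}er64]{Cer64} J.~\v{C}ern\'y. Pozn\'amka k homog\'ennym experimentom s kone\v{c}n\'ymi automatmi. \emph{Matematicko-fyzik\'alny \v{c}asopis}, 14(3):208--216, 1964.

\bibitem[CI95]{CI95} Y.-B. Chen and D.~J. Ierardi. The complexity of oblivious plans for orienting and distinguishing polygonal parts. \emph{Algorithmica}, 14(5):367--397, 1995.

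\bibitem[DV13]{DV13} G.~De~Giacomo and M.~Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. In \emph{IJCAI}, 2013.

\bibitem[Epp90]{Epp90} D.~Eppstein. Reset sequences for monotonic automata. \emph{SIAM Journal on Computing}, 19(3):500--510, 1990.

\bibitem[FFK$^+$26]{FFK26} S.~P. Fekete, J.~Friemel, P.~Kramer, J.-M. Reinhardt, C.~Rieck, and C.~Scheffer. Tilt automata: Gathering particles with uniform external control. arXiv:2603.02796, 2026.

\bibitem[Gol93]{Gol93} K.~Y. Goldberg. Orienting polygonal parts without sensors. \emph{Algorithmica}, 10:201--225, 1993.

\bibitem[Nat86]{Nat86} B.~K. Natarajan. An algorithmic approach to the automated design of parts orienters. In \emph{FOCS}, 1986.

\bibitem[RS18]{RS18} A.~Ryzhikov and A.~Shemyakov. Subset synchronization in monotonic automata. \emph{Fundamenta Informaticae}, 162:205--221, 2018. arXiv:1703.06356.

\bibitem[RW23]{RW23} A.~Ryzhikov and P.~Wolf. Traversing automata with current state uncertainty under \LTL{} constraints. arXiv:2311.17849, 2023.

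\bibitem[VD06]{VD06} P.~L. V\'arkonyi and G.~Domokos. Static equilibria of rigid bodies: Dice, pebbles, and the Poincar\'e--Hopf theorem. \emph{Journal of Nonlinear Science}, 16:255--281, 2006.

\bibitem[Vig14]{Vig14} G.~Viglietta. Gaming is a hard job, but someone has to do it! \emph{Theory of Computing Systems}, 54(4):595--621, 2014.

\bibitem[Wol20]{Wol20} P.~Wolf. Synchronization under dynamic constraints. In \emph{FSTTCS}, 2020. arXiv:1910.01935.

\end{thebibliography}
\end{document}
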